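\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\x}{\mathbf{x}}
\newcommand{\y}{\mathbf{y}}
\newcommand{\z}{\mathbf{z}}
\newcommand{\g}{\mathbf{g}}
\newcommand{\ba}{\mathbf{a}}
\newcommand{\bb}{\mathbf{b}}
\newcommand{\bu}{\mathbf{u}}
\newcommand{\bv}{\mathbf{v}}
\newcommand{\Y}{\mathbf{Y}}
\newcommand{\M}{\mathbf{M}}
\newcommand{\I}{\mathbf{I}}
\newcommand{\hx}{\widehat{\mathbf{x}}}
\newcommand{\xs}{\mathbf{x}_{\star}}
\newcommand{\cov}{\boldsymbol{\Sigma}}
\newcommand{\emp}{\widehat{\boldsymbol{\Sigma}}}
\newcommand{\dev}{\boldsymbol{\Delta}}
\newcommand{\paths}{\mathcal{P}(G)}
\newcommand{\feas}{\mathcal{X}(G)}
\newcommand{\lay}{\mathcal{L}}

\title{Walk the path: short proofs for PCA along graph paths}
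\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We give short proofs of the minimax bounds of Asteris, Kyrillidis, Dimakis, Yi and Chandrasekaran for a principal component supported on a path of a known graph. For a graph with $p$ vertices, $k$ layers and degree $d$, their result places the sample complexity at order $\log(p/k)+k\log d$.

For the lower bound, we draw the path by a random walk and read the estimate as a guess of the walk's position in each layer. No two paths are ever compared, so there is no packing, no count of Hamming balls and no reduction to testing. For the upper bound, we estimate one moment with the help of a Gaussian test vector. There is no net, no chaining and no concentration inequality. Both proofs are self-contained and give explicit constants, and the lower bound holds under weaker hypotheses than before.
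\end{abstract}

\section{Introduction}

Principal Component Analysis (PCA) estimates the leading eigenvector $\xs$ of a covariance matrix $\cov$ from centered samples $\Y=[\y_1,\dots,\y_n]\in\R^{p\times n}$. It does so by maximizing $\x^\top\emp\x$ over unit vectors, where $\emp=\frac1n\Y\Y^\top$. In general this takes a number of samples proportional to $p$. Fewer suffice when the support of $\xs$ is known to belong to a small family.

\paragraph{Graph Path PCA.}
\citet{asteris} describe such a family by a directed acyclic graph $G$ on the $p$ variables, with a source $S$ and a terminal $T$. Write $\paths$ for the vertex sets of its $S$-$T$ paths. Their estimator is
\begin{equation}
 \hx\in\operatorname*{arg\,max}_{\x\in\feas}\x^\top\emp\x,
 \qquad
 \feas\triangleq\bigl\{\x\in\R^p:\ \|\x\|_2=1,\ \operatorname{supp}(\x)\in\paths\bigr\}.
 \label{eq:estimator}
\end{equation}
Their main result concerns layered graphs and has two halves: a lower bound on the error of every estimator (their Theorem~1), and an upper bound on the error of~\eqref{eq:estimator} (their Theorem~2).

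\emph{How much of the geometry of $\feas$ do these bounds require?}
The original proofs construct a packing of this set and a covering of a related one. We show that the lower bound needs only the fact that a random walk is hard to guess. The upper bound needs only the number of paths and their length.

\paragraph{Our Contributions:}
\begin{enumerate}
\item We prove the lower bound from the inequality $r^B\le 1+(r-1)B$, for $B\in[0,1]$, and one use of Jensen's inequality. The simplifying step is to normalize the estimate separately in each layer. This bounds the loss from below by an additive function of the walk, which can be averaged one step at a time. We keep the stated factor $1/(2\sqrt2)$, drop the hypothesis $k\ge4$, and relax $d\ge10$ to $d\ge2$.
\item We prove the upper bound, for the same estimator and a general covariance, from the formula for the moments of a $\chi^2$ variable. A single moment, of order about $k+\log|\paths|$, handles both the maximum over paths and the maximum over the unit sphere of each path.
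\end{enumerate}

\paragraph{Related Work}
Both proofs of \citet{asteris} adapt those of \citet{vulei} for sparse PCA. The lower bound combines a Varshamov--Gilbert lemma for paths with the generalized Fano inequality. The upper bound combines a chaining theorem of \citet{mendelson} with a covering argument. \citet{cai} treat general constraints through metric entropy. \citet{wang} treat unions of subspaces, including paths with fully connected layers, and again use a packing and Fano's inequality. From this line of work we keep the test signals~\eqref{eq:signal}, the divergence formula~\eqref{eq:kl} and the deterministic bound~\eqref{eq:basic}.

Among general methods, the shortest earlier route to the lower bound that we know is the distance-based Fano inequality of \citet{duchi}. It avoids the packing, but one must still round the estimate to a nearest hypothesis, bound the separation between hypotheses, and count a Hamming ball. Our proof has none of these steps. Its change of measure is the Donsker--Varadhan inequality, whose use for Bayes risks is well established; see \citet{zhang} and \citet{chen}. Random paths and exponential moments of overlaps appear in the detection bounds of \citet{arias}.

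For the upper bound, the textbook alternative to chaining bounds the size of a net, transfers the operator norm to that net, and applies Bernstein's inequality at each point \citep[Ch.~4]{vershynin}. \citet{zhivotovskiy} gives a smoothed version of that argument. We use Gaussian averaging instead, the device behind the $p$-summing constants of Euclidean space \citep{gordon}; see \citet{latala} for general norms. The decoupling in~\eqref{eq:decouple} is also known \citep[Prop.~3.1]{levina}. We prove what we need of each device.

\section{The Data Model -- Sample Complexity}

\paragraph{The layer graph.}
A \emph{$(p,k,d)$-layer graph} consists of $S$, $T$ and $k$ disjoint layers $\lay_1,\dots,\lay_k$, each of size $m\triangleq(p-2)/k\ge d$. The source points to all of $\lay_1$, and all of $\lay_k$ points to $T$. For $i<k$, each vertex of $\lay_i$ has $d$ out-neighbors in $\lay_{i+1}$, and each vertex of $\lay_{i+1}$ has $d$ in-neighbors in $\lay_i$. There are no other edges. Thus there are $|\paths|=m\,d^{k-1}$ paths, each with $k+2$ vertices.

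\paragraph{Spike along a path.}
In the spiked covariance model with signal $\x$ and strength $\beta>0$, the $n$ samples are independent with law $N(\mathbf 0,\I+\beta\x\x^\top)$. We write $f_{\x}(\Y)$ for their joint density. The loss is
\[
 \ell(\hx,\x)\triangleq\|\hx\hx^\top-\x\x^\top\|_{\mathrm F}.
\]
Logarithms are natural, and $\|\M\|$ is the operator norm of a matrix $\M$.

\subsection{Lower bound}

\begin{theorem}[Lower bound]\label{thm:lower}
Let $G$ be a $(p,k,d)$-layer graph with $d\ge3$, and let $C'=1/5$. For every estimator $\hx=\hx(\Y)\in\R^p$ there is a signal $\xs\in\feas$ for which, in the spiked covariance model,
\[
 \E\,\ell(\hx,\xs)\ \ge\ \frac{\sqrt\tau}{2\sqrt2},
 \qquad
 \tau\triangleq\min\Bigl\{1,\ \frac{C'(1+\beta)}{\beta^2\,n}\Bigl(\log\frac{p-2}{k}+\frac k4\log d\Bigr)\Bigr\}.
\]
\end{theorem}

This contains Theorem~1 of \citet{asteris}.\footnote{Their statement names $\xs$ before the estimator. The intended order, which their proof addresses, is the minimax order used here: for a signal fixed in advance, the constant estimator $\hx=\xs$ has no error.}
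They assume $k\ge4$ and $\log d\ge4H(3/4)$, where $H$ is the binary entropy, that is, $d\ge10$. Their proof takes $C'\le1/8$. Appendix~\ref{app:two} adds the case $d=2$.

Let $\pi=(v_1,\dots,v_k)$ be the random walk from $S$: the vertex $v_1$ is uniform in $\lay_1$, and each later vertex is a uniform out-neighbor of the one before. The following lemma is all that we use about $G$.

\begin{lemma}[A walk is hard to guess]\label{lem:walk}
Let $d\ge3$, and fix weights $w(v)\ge0$ whose sum over each layer is at most $1$. Put
\[
 \rho\triangleq\frac1k\sum_{i=1}^k w(v_i),
 \qquad
 L\triangleq\max\{\log m,\ k\log d\}.
\]
Then $\E\,e^{L\rho}\le e^{L/2}$.
\end{lemma}

\begin{proof}
If $r\ge3$ is an integer and $B\in[0,1]$ has mean at most $1/r$, convexity gives
\begin{equation}
 \E\,r^{B}\ \le\ 1+(r-1)\,\E B\ \le\ 2-1/r\ \le\ r^{1/2}.
 \label{eq:chord}
\end{equation}
Since in-degrees and out-degrees agree, each $v_i$ is uniform in its layer. Hence $\E\rho\le1/m$, and~\eqref{eq:chord} gives $\E\,m^{\rho}\le m^{1/2}$. Given the earlier steps, $v_i$ is uniform on at least $d$ vertices, so $w(v_i)$ has conditional mean at most $1/d$. Applying~\eqref{eq:chord} conditionally for $i=k,\dots,1$ gives $\E\,d^{k\rho}=\E\prod_i d^{w(v_i)}\le d^{k/2}$.
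\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
Let $t=8\tau/9\in(0,1)$, let $\mathbf e_v$ be the coordinate vector of vertex $v$, and put $\x_0=(\mathbf e_S+\mathbf e_T)/\sqrt2$. Draw the walk $\pi$, and then draw $\Y$ with signal
\begin{equation}
 \x_\pi\triangleq\sqrt{1-t}\;\x_0+\sqrt{t/k}\,\sum_{i=1}^k\mathbf e_{v_i}\ \in\ \feas.
 \label{eq:signal}
\end{equation}
It suffices to bound the loss on average over $(\pi,\Y)$.

\emph{A good estimate guesses the walk.}
Let $\hx[\lay_i]$ be the restriction of $\hx$ to layer $i$. For $v\in\lay_i$ put $w(v)=\widehat x_v^{\,2}/\|\hx[\lay_i]\|_2^2$, with $0/0=0$, and define $\rho=\rho(\pi,\Y)\in[0,1]$ from these weights. By Pythagoras, the squared distance from $\sqrt{t/k}\,\mathbf e_{v_i}$ to the span of $\hx[\lay_i]$ is $\frac tk(1-w(v_i))$. Apply the matrix $\hx\hx^\top-\x_\pi\x_\pi^\top$ to the unit vector $\x_\pi$ and sum over the layers:
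\begin{equation}
 \ell(\hx,\x_\pi)\ \ge\ \bigl\|\langle\hx,\x_\pi\rangle\,\hx-\x_\pi\bigr\|_2
 \ \ge\ \sqrt{t(1-\rho)}\ \ge\ \sqrt t\,(1-\rho).
 \label{eq:loss}
\end{equation}

\emph{The data do not allow a good guess.}
For every unit vector $\x$, the matrix $\I+\beta\x\x^\top$ has determinant $1+\beta$ and inverse $\I-\frac{\beta}{1+\beta}\x\x^\top$. Also $\E[\emp\mid\pi]=\I+\beta\x_\pi\x_\pi^\top$ and $\langle\x_0,\x_\pi\rangle^2=1-t$. Therefore
\begin{equation}
 D\triangleq\E\log\frac{f_{\x_\pi}(\Y)}{f_{\x_0}(\Y)}
 =\frac{n\beta}{2(1+\beta)}\,\E\bigl[\x_\pi^\top\emp\x_\pi-\x_0^\top\emp\x_0\bigr]
 =\frac{n\beta^2t}{2(1+\beta)}\ \le\ \frac59\,C'L,
 \label{eq:kl}
\end{equation}
where the last step uses $\log m+\frac k4\log d\le\frac54L$. By Jensen's inequality,
\begin{equation}
 e^{L\,\E\rho-D}\ \le\ \E\Bigl[e^{L\rho}\,\frac{f_{\x_0}(\Y)}{f_{\x_\pi}(\Y)}\Bigr]
 =\int f_{\x_0}(\Y)\;\E_\pi\bigl[e^{L\rho(\pi,\Y)}\bigr]\,\mathrm d\Y\ \le\ e^{L/2}.
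 \label{eq:jensen}
\end{equation}
Here $\E_\pi$ averages over the unconditioned walk with $\Y$, and hence $w$, held fixed, so Lemma~\ref{lem:walk} applies. Thus $\E\rho\le\frac12+\frac19<\frac58$, and~\eqref{eq:loss} yields $\E\,\ell(\hx,\x_\pi)\ge\frac38\sqrt t=\sqrt\tau/(2\sqrt2)$.
\end{proof}

\subsection{Upper bound}

Here the covariance need not be spiked.

\begin{theorem}[Upper bound]\label{thm:upper}
Let $G$ be a $(p,k,d)$-layer graph. Let $\cov\succeq\mathbf 0$ have eigenvalues $\lambda_1>\lambda_2\ge\cdots$ and leading eigenvector $\xs\in\feas$. Given $n$ independent $N(\mathbf 0,\cov)$ samples, the error $\epsilon\triangleq\ell(\hx,\xs)$ of the estimator~\eqref{eq:estimator} satisfies
\[
 \E\,\epsilon\ \le\ 53\cdot\frac{\lambda_1}{\lambda_1-\lambda_2}\cdot\frac1n\cdot\max\bigl\{\sqrt{nA},\,A\bigr\},
 \qquad
 A\triangleq\max\bigl\{2k+2,\ \lceil\log|\paths|\rceil\bigr\}.
\]
\end{theorem}

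For $d\ge2$ we have $A\le3\bigl(\log\frac{p-2}{k}+k\log d\bigr)$, which gives Theorem~2 of \citet{asteris}.\footnote{Their proof absorbs a term of order $k$ into $k\log d$, and so implicitly takes $d\ge2$. For $d=1$ that term must stay: if $G$ is a single path, then $\log\frac{p-2}{k}+k\log d=0$, while the error is in general positive.}
The proof applies to any unit vector $\hx$ that is supported inside a path and satisfies $\hx^\top\emp\hx\ge\xs^\top\emp\xs$. It therefore makes no difference whether~\eqref{eq:estimator} permits zero entries along the path.

We work with moments of order $2q$, where $q=A$. For $\g\sim N(\mathbf 0,\I_r)$ and a fixed $\z\in\R^r$,
\begin{equation}
 \mu_r\triangleq\E\|\g\|_2^{2q}=\prod_{j=0}^{q-1}(r+2j)\le(r+q-1)^q,
 \qquad
 \E\langle\g,\z\rangle^{2q}=\mu_1\|\z\|_2^{2q}.
 \label{eq:chi}
\end{equation}
These follow from the $\chi^2$ moment formula, the AM--GM inequality and rotation invariance.

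\begin{lemma}[Gaussian test vector]\label{lem:test}
Every random matrix $\M$ with $r\le q$ columns satisfies
\[
 \E\|\M\|^{2q}\ \le\ 4^q\sup_{\|\bv\|_2=1}\E\|\M\bv\|_2^{2q}.
\]
\end{lemma}

\begin{proof}
Take $\g\sim N(\mathbf 0,\I_r)$ independent of $\M$. If $\z$ is a top right singular vector of $\M$, then $\|\M\|\,|\langle\g,\z\rangle|\le\|\M\g\|_2$. Conditioning on $\M$ for the first inequality below, and on $\g$ for the second,
\[
 \mu_1\,\E\|\M\|^{2q}\ \le\ \E\|\M\g\|_2^{2q}\ \le\ \mu_r\sup_{\|\bv\|_2=1}\E\|\M\bv\|_2^{2q}.
\]
Finally, $\mu_r/\mu_1=\prod_{j<q}\frac{r+2j}{1+2j}\le\prod_{j<q}\frac{r+j}{1+j}=\binom{r+q-1}{q}\le4^q$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:upper}]
Put $\dev=\emp-\cov$. For $\pi\in\paths$, let $\dev_\pi$ be its principal submatrix on $\pi\cup\operatorname{supp}(\xs)$, a set of at most $2k+2\le q$ vertices.

\emph{Reduction to submatrices.}
With $c=\langle\hx,\xs\rangle$ we have $\epsilon^2=2(1-c^2)$ and $\|\hx-\xs\|_2\|\hx+\xs\|_2=\sqrt2\,\epsilon$. Since $\hx^\top\cov\hx\le\lambda_1c^2+\lambda_2(1-c^2)$ and $\hx^\top\emp\hx\ge\xs^\top\emp\xs$,
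\begin{equation}
 \frac{\lambda_1-\lambda_2}{2}\,\epsilon^2
 \ \le\ \xs^\top\cov\xs-\hx^\top\cov\hx
 \ \le\ (\hx-\xs)^\top\dev\,(\hx+\xs)
 \ \le\ \sqrt2\,\epsilon\,\max_\pi\|\dev_\pi\|.
 \label{eq:basic}
\end{equation}

\emph{One pair of directions.}
Fix unit vectors $\bu,\bv$, and let $\y_1',\dots,\y_n'$ be an independent copy of the sample. The $2n$ vectors $\ba_i=(\y_i+\y_i')/\sqrt2$ and $\bb_i=(\y_i-\y_i')/\sqrt2$ are independent $N(\mathbf 0,\cov)$, and
\begin{equation}
 n\dev=\E\Bigl[\sum_i\bigl(\y_i\y_i^\top-\y_i'\y_i'^{\top}\bigr)\Bigm|\Y\Bigr]
 =\E\Bigl[\sum_i\bigl(\ba_i\bb_i^\top+\bb_i\ba_i^\top\bigr)\Bigm|\Y\Bigr].
 \label{eq:decouple}
\end{equation}
Each of $\sum_i\bu^\top\ba_i\bb_i^\top\bv$ and $\sum_i\bu^\top\bb_i\ba_i^\top\bv$ has the law of $\sigma\langle\g,\g'\rangle$, where $\g,\g'$ are independent $N(\mathbf 0,\I_n)$ and $\sigma^2=(\bu^\top\cov\bu)(\bv^\top\cov\bv)\le\lambda_1^2$. By convexity of $s\mapsto s^{2q}$ and~\eqref{eq:chi},
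\begin{equation}
 \E(\bu^\top\dev\bv)^{2q}\ \le\ (2\lambda_1/n)^{2q}\,\mu_1\mu_n\ \le\ (2\lambda_1\delta)^{2q},
 \qquad \delta\triangleq\frac{\sqrt{q(n+q)}}{n}.
 \label{eq:scalar}
\end{equation}

\emph{All directions and all paths.}
Apply Lemma~\ref{lem:test} to $\dev_\pi$, and then to each one-row matrix $(\dev_\pi\bv)^\top$. With~\eqref{eq:scalar}, this gives $\E\|\dev_\pi\|^{2q}\le(8\lambda_1\delta)^{2q}$. There are at most $e^q$ paths, so
\[
 \E\max_\pi\|\dev_\pi\|\ \le\ \Bigl(\sum_\pi\E\|\dev_\pi\|^{2q}\Bigr)^{1/(2q)}\ \le\ 8\sqrt e\,\lambda_1\delta.
\]
By~\eqref{eq:basic}, $\epsilon\le2\sqrt2\max_\pi\|\dev_\pi\|/(\lambda_1-\lambda_2)$. The theorem follows, since $n\delta\le\sqrt2\max\{\sqrt{nA},A\}$ and $32\sqrt e<53$.
\end{proof}

\section{Conclusions}

We have reproved both bounds of \citet{asteris} without packing or covering the feasible set. As in their paper, the bounds agree up to a constant factor when $d\ge2$ and $\beta$ is bounded above.

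The proofs also show which properties of the graph matter. The lower bound needs a random path whose vertex in each layer can be guessed with probability at most $1/m$ in advance, and at most $1/d$ given the earlier vertices. The upper bound holds for any family of $N$ supports of size at most $s$, with $A=\max\{2s,\lceil\log N\rceil\}$. In particular, it holds for the paths of every directed acyclic graph.

\appendix

\section{Theorem~\ref{thm:lower} -- Degree Two}\label{app:two}

For $d=2$, Theorem~\ref{thm:lower} holds with $C'=1/25$. Since $(3/2)^5<2^3$, inequality~\eqref{eq:chord} holds for all integers $r\ge2$ once $r^{1/2}$ is replaced by $r^{3/5}$. Lemma~\ref{lem:walk} then holds with $e^{3L/5}$ on the right. Now~\eqref{eq:kl} and~\eqref{eq:jensen} give $\E\rho\le\frac35+\frac1{45}<\frac58$, and the proof ends as before.

\section{Theorem~\ref{thm:upper} -- Sub-Gaussian Samples}

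\citet{asteris} state their upper bound for Gaussian samples and remark that it extends to $\y_i=\cov^{1/2}\z_i$. Here the $\z_i$ are i.i.d., centered and isotropic, with $\|\langle\z_i,\x\rangle\|_{\psi_2}\le K$ for all unit $\x$. Our proof extends too, because the law of the samples enters only through~\eqref{eq:scalar}. Below, $c$ and $C$ denote positive absolute constants.

For this extension we use the scalar Bernstein inequality \citep[Thm.~2.8.1]{vershynin}: independent centered variables with $\|\xi_i\|_{\psi_1}\le b$ satisfy
\[
 \mathbb P\Bigl(\Bigl|\sum_{i=1}^n\xi_i\Bigr|\ge s\Bigr)\le2\exp\Bigl(-c\min\Bigl\{\frac{s^2}{nb^2},\frac sb\Bigr\}\Bigr),\qquad s\ge0.
\]
Integrating this tail bounds the $L^{2q}$ norm of the sum by $Cb(\sqrt{nq}+q)$. Take $\xi_i=(\bu^\top\y_i)(\bv^\top\y_i)-\bu^\top\cov\bv$. The $\psi_1$ norm of a product is at most the product of the $\psi_2$ norms, so we may take $b=CK^2\lambda_1$. This proves the final bound in~\eqref{eq:scalar} with $CK^2\lambda_1$ in place of $2\lambda_1$, and hence Theorem~\ref{thm:upper} with $CK^2$ in place of $53$.

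If the samples are shifted by an unknown mean and then centered empirically, $\bu^\top\dev\bv$ changes by $-(\bu^\top\bar\y)(\bv^\top\bar\y)$, where $\bar\y=\frac1n\sum_i\cov^{1/2}\z_i$. Each factor has $\psi_2$ norm at most $CK\sqrt{\lambda_1/n}$. The product therefore has $L^{2q}$ norm at most $CK^2\lambda_1q/n\le CK^2\lambda_1\delta$, and the conclusion is unchanged.

\end{document}
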